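# Rate-Optimal Contextual Assortment Selection with Positioning: The Cost of Unknown Position Effects Is Additive

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment selection with positioning under the multinomial logit model when the preferences for the $N$ products and the effects of the $K$ positions are both unknown functions of the customer's context. The two functions lie in finite classes $\mathcal F$ and $\mathcal G$. Preferences and position effects are at most one, and the order of the positions from best to worst is known. Let $\kappa\ge1$ be the sum of known lower bounds on the position effects relative to the top position, with $\kappa=1$ if nothing more is known. We give a policy whose regret over $T$ periods is
$$\tilde O\Big(\sqrt{T\big((N/\kappa)\log|\mathcal F|+\log|\mathcal G|\big)}\Big).$$
This rate is minimax optimal up to logarithmic factors over classes of these sizes, provided $N\ge2K$ and $|\mathcal F|\ge2NT$. Thus the complexity of the position model is multiplied by neither $N$ nor $K$. The policy follows a demand forecast and lets each member of $\mathcal F$ bet against it, so it stores one weight per member. A variant without these weights runs in polynomial time given the forecasts, and is optimal when their cumulative error is $\tilde O(\log|\mathcal F|)$.

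**Keywords:** dynamic assortment optimization • position bias • contextual bandits • minimax regret

## 1. Introduction

An online seller decides which products a customer sees and where they appear. Luo, Sun, and Liu (2026) formalized this as dynamic assortment selection with positioning (DAP). In their multinomial logit (MNL) model, product $i$ in position $k$ has attraction $v_i\theta_k$. They bound the regret when $\theta$ is known. For unknown $\theta$, they give a consistent estimator and leave the regret open.

The question behind their second problem is what a seller loses by not knowing the position effects. It matters most when those effects are complicated. Attention to a page can depend on the device, the query, the customer, and the date, so the position model may be richer than the preference model. The position effects also affect the best decision: when products earn different revenues, they change the optimal assortment.

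The usual approach fits both models jointly and explores enough to correct any error in the fit. Its guarantee multiplies the total estimation error by a factor measuring the number of alternatives. The seller is then charged for a search of the catalog for every degree of freedom of the position model.

We show that this charge is avoidable. Let $\beta=\lceil N/\kappa\rceil$. Given any forecaster with cumulative squared Hellinger error at most $\mathrm{Est}$, our *forecast-and-audit* (FA) policy has regret
$$\tilde O\big(\sqrt{T(\beta\log|\mathcal F|+\mathrm{Est})}\big)$$
under the assumptions of Section 2 (Theorem 1). For finite classes, $\mathrm{Est}=\tilde O(\log|\mathcal F|+\log|\mathcal G|)$ is attainable. Theorem 2 shows that both resulting terms are necessary when $N\ge2K$ and the preference class may have at least $2NT$ members. The upper bound allows adversarial contexts and revenues. It does not depend on the smallest position effect or the smallest choice probability.

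The result also identifies the role of the page. Position effects enter the first term through their sum, so more usable positions make learning faster. For the 100-position profile in the data study of Luo et al. (2026), that sum is about 54.

The proof has three main ingredients.

1. **Auditing the forecast.** Each candidate preference function bets on products that it considers underrated, and exploration concentrates on popular bets. The weighted average stake on any product–position pair is then at most $1/\beta$. This removes the factor $\beta$ from the forecast error.
2. **Bets that do not use the position effects.** A multiscale decomposition matches each underrated product with a product ranked above it. Both are tried in the same positions. The bet of the true function can lose on average only if the forecast is wrong about the second product, which is displayed often.
3. **Insensitivity to the MNL denominator.** A swap changes every choice probability by an unknown amount. Our bets compare a purchase with a no-purchase, so the denominator only rescales their means. It suffices to control it up to a constant factor.

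### 1.1. Related Work

**1.1.1. Learning with Position Effects.** Abeliuk et al. (2016) solve the static problem. Without contexts and with known $\theta$, Luo et al. (2026) obtain regret $\tilde O((\theta_{\max}/\theta_{\min})\sqrt{KNT})$. Chen et al. (2026) improve this to $\tilde O(\sqrt{NT})$ and obtain $\tilde O(\sqrt{KNT})$ for unknown effects. Grant and Leslie (2020) study ranking under the same choice model. Context-dependent position bias in click models is considered by Agarwal et al. (2018). Randomized swaps are an established way to cancel position bias (Joachims et al. 2017, Lattimore et al. 2018). Our use of revenue thresholds follows Rusmevichientong et al. (2010), and comparing a product with the no-purchase option follows Agrawal et al. (2019) and Chen et al. (2026).

**1.1.2. Contextual Bandits with General Function Classes.** The closest work is Zhang and Luo (2024), who treat MNL bandits without positions. They obtain $\tilde O(K^2\sqrt{NT\log|\mathcal F|})$ for i.i.d. contexts and $\tilde O(K^{2.5}\sqrt{dNT})$ for adversarial contexts with $d$ linear features. Reductions from decisions to forecasts, with exploration inversely proportional to its estimated cost, are developed by Foster and Rakhlin (2020) and Foster et al. (2021). Their bounds have the product form described above.

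Our audit draws on exponential weights over experts (Auer et al. 2002) and testing by betting (Shafer 2021). Making a nuisance affect only a separate error term is the aim of orthogonal learning (Foster and Syrgkanis 2023). Krishnamurthy et al. (2018) remove an additive nuisance common to all actions. Here the nuisance interacts with the action and changes the optimal one.

## 2. Problem Formulation

There are $N$ products and $K\le N$ positions. A *display* is a set $S\subseteq[N]$ with an injective map $\sigma:S\to[K]$, and we denote it by $\sigma$. For preferences $v$, position effects $\theta$, and revenues $r$, put
$$D(\sigma)=1+\sum_{i\in S}\theta_{\sigma(i)}v_i,\qquad P(i\mid\sigma)=\frac{\theta_{\sigma(i)}v_i}{D(\sigma)},\qquad P(0\mid\sigma)=\frac1{D(\sigma)}.$$
The expected revenue is $R(\sigma)=\sum_{i\in S}r_iP(i\mid\sigma)$, and $R^*=\max_\sigma R(\sigma)$.

In period $t$, nature chooses a context $x_t$, revenues $r_t$, and parameters $(v_t,\theta_t)$, possibly depending on the past. The seller sees $(x_t,r_t)$, selects $\sigma_t$, and observes a choice $y_t\sim P_t(\cdot\mid\sigma_t)$. The regret is
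$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\big(R_t^*-R_t(\sigma_t)\big).$$

The seller knows an *envelope* $1=\underline\theta_1\ge\dots\ge\underline\theta_K\ge0$. A vector $\theta$ is *admissible* if $1\ge\theta_1\ge\dots\ge\theta_K>0$ and $\theta_k\ge\underline\theta_k\theta_1$ for all $k$. The envelope $(1,0,\dots,0)$ imposes only the order of the positions. Define
$$\kappa=\sum_k\underline\theta_k,\qquad \beta=\lceil N/\kappa\rceil,\qquad \Lambda=\log_2(2NT).$$

**Assumption 1.** *The revenues satisfy $r_t\in[0,1]^N$.*

**Assumption 2.** *We have $v_t=f^*(x_t)$, where $f^*$ belongs to a known finite class $\mathcal F$ of functions with values in $(0,1]^N$.*

**Assumption 3.** *Every $\theta_t$ is admissible.*

The symbols $c$ and $C$ denote positive universal constants. The relations $\lesssim$ and $\asymp$ hide such constants.

### 2.1. Forecasters

**Definition 1.** A *forecaster* uses the past and $x_t$ to output $\hat v_t\in(0,1]^N$ and an admissible $\hat\theta_t$. Quantities computed from the forecast carry a hat. Let
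$$H_t^2(\sigma)=\sum_y\Big(\sqrt{P_t(y\mid\sigma)}-\sqrt{\hat P_t(y\mid\sigma)}\Big)^2 .$$
The forecaster has *error level* $\mathrm{Est}\ge1$ if $\mathbb E\sum_tH_t^2(\sigma_t)\le\mathrm{Est}$ under every policy.

The forecast is judged only on the displays actually shown.

**Lemma 1.** *Suppose that Assumption 2 holds and $\theta_t=g^*(x_t)$, where $g^*$ belongs to a known finite class $\mathcal G$ of functions with admissible values. There is a forecaster with $\mathrm{Est}\lesssim\Lambda\log(2|\mathcal F||\mathcal G|)$.*

All proofs are in the Appendix.

## 3. Proposed Policy

### 3.1. FA: Algorithm Outline

The policy has an exploration parameter $\Delta\ge\Lambda^{-2}T^{-1/2}$. Put $\Gamma=C_0\Lambda^3\Delta$, where $C_0\ge1$ is the universal constant of Lemma 2. We omit the index $t$ when discussing a single period.

**Algorithm 1 (FA).** Start with the uniform distribution $\nu$ on $\mathcal F$. In each period:

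1. Obtain the forecast. Compute its optimal display $\hat\sigma$ and optimal revenue $\hat\lambda$.
2. For each threshold $\lambda=\hat\lambda+2^q\Gamma<\max_ir_i$, $q=1,2,\dots$, construct experiments and stakes by Algorithm 2.
3. Select an experiment and a display with the probabilities in (2). With the remaining probability, show $\hat\sigma$.
4. Observe the choice and pass the display and the choice to the forecaster.
5. Multiply each $\nu(f)$ by $\exp(Z^f)$, with $Z^f$ as in (3), and normalize. If no experiment was selected, $Z^f=0$.

**3.1.1. Thresholds.** The experiments at threshold $\lambda$ test whether revenue $\lambda$ is achievable. They use only the $n$ products with $r_i>\lambda$. Label these so that the scores $\hat w_i=(r_i-\lambda)\hat v_i$ satisfy $\hat w_1\ge\dots\ge\hat w_n>0$. Put $\theta_l=\hat\theta_l=0$ for $l>K$. A permutation $\sigma$ of $[n]$ represents the display of the products with $\sigma(i)\le K$.

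Let $\hat W_{il}=\hat\theta_l\hat w_i$ and $\hat W(\sigma)=\sum_i\hat W_{i\sigma(i)}$. Then
$$\lambda-\hat W(\sigma)=\hat D(\sigma)\big(\lambda-\hat R(\sigma)\big)\ge\hat D(\sigma)(\lambda-\hat\lambda).\tag{1}$$
In particular, $\hat W(\sigma)\le1$. The slack $\delta=\lambda-\hat W(\mathrm{id})$ lies in $[\lambda-\hat\lambda,1]$. Let $\eta\le1$ be the largest power of two with $\eta\log_2(2/\eta)\le\delta/2000$, and set $\mu=12\Delta/\eta$.

**3.1.2. Experiments.** An *experiment* $\mathcal E$ consists of a precision $\epsilon\in(0,1]$ and an $n\times n$ matrix of *exposures* $\mu_{il}\in[0,\mu/4]$. For every index, its row sum plus its column sum must be at most $\mu$.

Mark each cell $(i,l)$ independently with probability $\mu_{il}/\mu$. Let $\omega$ be the set of marks and $p_{\mathcal E}$ its law. A mark $(i,l)$ is *isolated* if no other mark has $i$ or $l$ as either coordinate. Starting from the identity, transpose $i$ and $l$ for every isolated mark, and call the result $\sigma_\omega$. The policy selects $(\mathcal E,\omega)$ and shows $\sigma_\omega$ with probability
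$$\mu\,p_{\mathcal E}(\omega)\,\hat D(\sigma_\omega).\tag{2}$$

**3.1.3. Bets.** In each experiment, each $f\in\mathcal F$ has *stakes* $s^f_{il}\in[0,1]$. After the choice $y$, its payoff is
$$Z^f=\frac{\epsilon}{40}\sum_{(i,l)\text{ isolated}}s^f_{il}\Big((r_i-\lambda)\mathbf 1\{y=i\}-e^{\epsilon/8}\,\hat W_{il}\mathbf 1\{y=0\}\Big).\tag{3}$$
A bet has positive mean when the attraction of its cell exceeds the forecast by a factor greater than $e^{\epsilon/8}$.

### 3.2. FA: Key Step of Experiment Construction

**Algorithm 2 (Experiments and Stakes at Threshold $\lambda$).**

*Step 1: Blocks.* Use the precisions $\epsilon\in\{1,\frac12,\frac14,\dots,\eta\}$. For $\epsilon<1$, partition $[n]$ into *bins* by the value of $\lfloor\log\hat w_i/(2\epsilon)\rfloor$. For a bin $B$, let $B^+$ be its union with the bin whose value is smaller by one, if that bin exists. For $\epsilon=1$, use the single bin $B=B^+=[n]$.

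A *block* is a triple $b=(\epsilon,B,m)$, where $m\in\{1,2,4,\dots\}$ and $m\le\min(|B|,K)$. Let $L_b$ be the first $m$ indices of $B$, and let $A_b$ be its first $\min(2m,|B|)$ indices. The block tries products in the positions $L_b$.

*Step 2: Claims.* For each $f\in\mathcal F$, put $w_i=(r_i-\lambda)f_i(x)$ and $z_i=w_i/\hat w_i$. For each *cut* $k\le\min(K,n)$, let $T_k$ contain the $k$ products with the largest $w_i$. Match $[k]\setminus T_k$ with $T_k\setminus[k]$. All ties and matchings are resolved by fixed rules.

Each resulting pair $(j,i)$ has $j\le k<i$, $\hat w_j\ge\hat w_i$, and $w_i\ge w_j$. Its discrepancy is
$$\xi=\log(z_i/z_j)=\log(w_i/w_j)+\log(\hat w_j/\hat w_i).$$
If $\xi<\eta$, discard the pair. Otherwise, assign it the largest precision $\epsilon\le\xi$.

For a block $b=(\epsilon,B,m)$, consider the cuts with $m\le|B\cap[k]|<2m$. At each, collect the pairs of precision $\epsilon$ with $j\in B$. The *claim* $M^f_b$ is the collection with the largest sum of $w_i-w_j$, and is empty if there is no such cut. It consists of fewer than $2m$ disjoint pairs $(j,i)\in A_b\times B^+$. We say that $f$ *nominates* $i$, with *partner* $j$.

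*Step 3: Intensities.* Let $\nu_{b,i}$ be the $\nu$-weight of the functions that nominate $i$ in $b$. Define
$$U_b=\begin{cases}[\min(\beta m,n)],&\epsilon=1,\\ B^+,&\epsilon<1\text{ and }|B^+|\le\beta m\epsilon/\eta,\\ \emptyset,&\text{otherwise},\end{cases}$$
$$\pi_{b,i}=\mathbf 1\{i\in A_b\}+\nu_{b,i}+\beta^{-1}\mathbf 1\{i\in U_b\}.$$

*Step 4: Experiments.* Create the following experiments. Unspecified exposures and stakes are zero.

- One *plain experiment* has precision 1 and $\mu_{ll}=\Delta/\eta$ for all $l$.
- For each $(\epsilon,m)$, a *block experiment* has precision $\epsilon$ and exposures $\mu_{il}=\Delta\pi_{b,i}/(\epsilon m)$ for all blocks $b=(\epsilon,B,m)$ and $l\in L_b$. If $f$ nominates $i$ in $b$ and $\pi_{b,i}\ge1/\beta$, then $s^f_{il}=1/(\beta\pi_{b,i})$ for $l\in L_b$.
- For each block $b=(1,[n],m)$, a *shuffle experiment* has precision 1 and $\mu_{il}=\Delta/n$ for all $i,l$. If $f$ nominates $i$ in $b$ and $\pi_{b,i}<1/\beta$, then necessarily $i>\beta m$. In this case, for all $l$,
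$$s^f_{il}=s^f_i:=\frac{1}{\beta m}\big|\{a\le\beta m:\ z_i\ge\sqrt e\,z_a\}\big|.$$

Since $\nu_{b,i}\le\pi_{b,i}$, every cell of every experiment satisfies
$$\sum_f\nu(f)\,s^f_{il}\le1/\beta.\tag{4}$$

**Remark 1.** The three terms of $\pi_{b,i}$ have different purposes. The first checks the forecast for the partners. The second follows the audit. The third gives an unpopular function a chance to be proved right. Products outside $U_b$ at precision 1 get that chance in the shuffle experiment, which uses the whole page.

## 4. Theory

### 4.1. Regret Upper Bound

**Theorem 1.** *Suppose Assumptions 1–3 hold and the forecaster has a known error level $\mathrm{Est}$. With $\Delta=\Lambda^{-2}\sqrt{(\beta\log|\mathcal F|+\mathrm{Est})/T}$, the FA policy satisfies*
$$\mathrm{Reg}(T)\lesssim\Lambda^2\sqrt{T\big(\beta\log|\mathcal F|+\mathrm{Est}\big)}.$$
*In the setting of Lemma 1, this gives*
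$$\mathrm{Reg}(T)\lesssim\Lambda^{5/2}\sqrt{T\Big(\frac N\kappa\log(2|\mathcal F|)+\log|\mathcal G|\Big)}.$$

The proof uses three properties. The experiments are cheap under the forecast. The true function cannot accumulate a large payoff. Finally, whenever the forecast understates the optimal revenue, either the true function gains or the forecaster incurs error.

**4.1.1. Cost and Information of the Experiments.** Write $\mathbb E_{\mathcal E}$ for expectation over $\omega\sim p_{\mathcal E}$, with functions of the display evaluated at $\sigma_\omega$.

**Lemma 2.** *The exposures in Algorithm 2 meet the requirements of Section 3.1.2. For a suitable universal $C_0$, the experiments at any one threshold satisfy $\sum_{\mathcal E}\mu\,\mathbb E_{\mathcal E}[\lambda-\hat W]\le\Gamma$. The probabilities in (2), over all thresholds, sum to at most one. The selected display satisfies $\mathbb E[\hat\lambda-\hat R(\sigma)]\le\Lambda\Gamma$.*

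From now on, $w$, $z$, and $s$ refer to the true preferences. Define
$$W_{il}=\theta_lw_i,\qquad W(\sigma)=\sum_iW_{i\sigma(i)},\qquad h_{il}=\Big(\sqrt{W_{il}}-\sqrt{\hat W_{il}}\Big)^2 .$$
For an experiment $\mathcal E$, put $\chi=\hat D/D$ and
$$\bar\chi_{\mathcal E}=\mathbb E_{\mathcal E}\chi,\qquad I_{\mathcal E}=\mu\,\mathbb E_{\mathcal E}[\hat DH^2],\qquad Q_{\mathcal E}=\sum_{i,l}\mu_{il}h_{il}.$$
Let $\mathbb E_t$ condition on everything before the seller's randomization in period $t$, and let $I_t=\mathbb E_tH_t^2(\sigma_t)$. By (2), $\sum_{\mathcal E}I_{\mathcal E}\le I_t$.

**Lemma 3.** *In every experiment:*

*(i) $\sum_ih_{i\sigma(i)}\le2D(\sigma)H^2(\sigma)$ for every permutation $\sigma$.*

*(ii) $\mu\,\mathbb E_{\mathcal E}[\chi\,\mathbf 1\{(i,l)\text{ is an isolated mark}\}]\asymp\bar\chi_{\mathcal E}\,\mu_{il}$.*

*(iii) $\bar\chi_{\mathcal E}Q_{\mathcal E}\lesssim I_{\mathcal E}$. If $\bar\chi_{\mathcal E}<1/4$, then $I_{\mathcal E}\ge\Delta$.*

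**4.1.2. Validity and Power of the Audit.**

**Proposition 1.** *The payoffs of the true function satisfy $\beta\,\mathbb E\sum_tZ_t^{f^*}\le\beta\log|\mathcal F|+\mathrm{Est}$.*

**Proposition 2.** *There are universal constants $C_1,C_2>0$ such that, in every period,*
$$R_t^*-\hat\lambda_t\le2\Gamma+\frac{C_1\beta\,\mathbb E_tZ_t^{f^*}+C_2I_t}{\Delta}.$$

In both statements, $\beta$ multiplies the payoff but not the forecast error. This is the source of the additive bound.

### 4.2. Regret Lower Bound

**Theorem 2.** *Fix any envelope, and let $N\ge2K$, $M_1\ge2NT$, and $M_2\ge2$. There are classes as in Lemma 1 with $|\mathcal F|\le M_1$ and $|\mathcal G|\le M_2$, and a fixed sequence of contexts and revenues, for which every policy has*
$$\max_{f^*\in\mathcal F,\,g^*\in\mathcal G}\mathrm{Reg}(T)\ge c\min\left\{T,\ \sqrt{T\Big(\frac{N\log M_1}{\kappa\Lambda}+\log M_2\Big)}\right\}.$$
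*The term involving $M_1$ is necessary even when the position effects are constant and known. The term involving $M_2$ is necessary even when the preferences are known.*

Together with the trivial bound $T$, Theorems 1 and 2 determine the minimax regret within a factor $O(\Lambda^3)$. The construction for the second term varies the overall level of the position effects, which every envelope permits.

## 5. Extensions

### 5.1. A Polynomial-Time Variant

FA computes a claim for every member of $\mathcal F$. Dropping the audit removes this cost, at the price of a bound in product form.

**Theorem 3.** *Suppose Assumptions 1 and 3 hold, $v_t\in(0,1]^N$, and the forecaster has a known error level $\mathrm{Est}$. Run FA with all $\nu_{b,i}=0$, no bets, and $\Delta=\Lambda^{-2}\sqrt{\beta\,\mathrm{Est}/T}$. Then*
$$\mathrm{Reg}(T)\lesssim\Lambda^2\sqrt{\beta T\,\mathrm{Est}}.$$
*Each period uses one forecast and an expected number of arithmetic operations polynomial in $N$ and $\log T$.*

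With the forecaster of Lemma 1, this matches Theorem 2 up to logarithmic factors when $\log|\mathcal G|\lesssim\log|\mathcal F|$.

### 5.2. Product Features and Changing Layouts

**Corollary 1.** *Suppose Assumption 1 holds and $v_{t,i}=\exp(\phi_i(x_t)^\top\zeta)$, with known features of norm at most one. Suppose $\zeta$ lies in a known subset of a ball of radius $\rho$ in $\mathbb R^d$ on which all these values are at most one. Let $(\theta_t)$ be an unknown admissible sequence, fixed in advance, with fewer than $J$ changes, where $J$ is known. Some policy has regret*
$$\tilde O\big(\sqrt{T(Nd/\kappa+JK)}\big),$$
*where the hidden factors are polylogarithmic in $N$, $T$, and $2+\rho$.*

**Remark 2 (Scope).** Optimality is in the worst case over classes of given sizes, and particular classes can be easier. For example, our results do not close the gap between $\sqrt{NT}$ and $\sqrt{KNT}$ that Chen et al. (2026) leave for the problem without contexts. We have not optimized constants or logarithms. We do not know whether the additive bound can be achieved without enumerating $\mathcal F$.

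## Appendix. Proofs

We repeatedly use the following inequality, valid for $u,u'\ge0$ and $\alpha>0$:
$$u\le(1+\alpha)u'+(1+1/\alpha)\big(\sqrt u-\sqrt{u'}\big)^2.\tag{5}$$
Averages of a nonincreasing sequence are nonincreasing. Hence admissibility gives $n^{-1}\sum_{l\le n}\theta_l\ge\kappa\theta_1/N$, and likewise for $\hat\theta$. Averaging $\hat W(\sigma)\le1$ over all permutations, we obtain
$$\theta_1\le\frac\beta n\sum_{l\le n}\theta_l,\qquad\qquad\hat\theta_1\sum_{i\le n}\hat w_i\le\beta.\tag{6}$$
For $\epsilon<1$, the scores $\hat w_i$ in a set $B^+$ differ by a factor of at most $e^{4\epsilon}\le e^2$. At a given precision, each index lies in at most two sets $B^+$.

### A.1. Proof of Lemma 1

We use a tempered posterior, as in Zhang (2006), followed by geometric averaging. Let $\tau=1/(KT)$. Replace each coordinate of each $f\in\mathcal F$ and $g\in\mathcal G$ by its maximum with $\tau$. This preserves admissibility and raises each attraction by at most $\tau$. Index the resulting $M=|\mathcal F||\mathcal G|$ models by $u$. Let $P^u_t$ and $P_t$ be the choice distributions at $\sigma_t$ under $u$ and under the truth.

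If no attraction decreases from a model $P$ to a model $P'$, then $P(y)/P'(y)\le D'/D$ for all $y$. Therefore
$$\mathrm{KL}(P\,\|\,P')\le\log(D'/D)\le D'-D.\tag{7}$$
In particular, the model obtained from $(f^*,g^*)$ has divergence at most $1/T$ from the truth in each period.

Let $\varrho_t(u)\propto\prod_{t'<t}\sqrt{P^u_{t'}(y_{t'})}$ and
$$\Omega_t=M^{-1}\sum_u\prod_{t'\le t}\sqrt{P^u_{t'}(y_{t'})/P_{t'}(y_{t'})}.$$
Given the past and $\sigma_t$, the mean of $\Omega_t/\Omega_{t-1}$ is $1-\frac12\mathbb E_{u\sim\varrho_t}H^2(P_t,P_t^u)$. Also, $\mathbb E\log\Omega_T\ge-\log M-\frac12$. Jensen's inequality gives
$$\mathbb E\sum_t\mathbb E_{u\sim\varrho_t}H^2(P_t,P^u_t)\le2\log M+1.$$

Let $\hat v_t$ and $\hat\theta_t$ be the coordinatewise geometric means under $\varrho_t$. They form a valid forecast. The MNL log loss is convex in the log attractions, so
$$H^2(P_t,\hat P_t)\le\mathrm{KL}(P_t\|\hat P_t)\le\mathbb E_{u\sim\varrho_t}\mathrm{KL}(P_t\|P^u_t).$$
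The ratios $P_t/P_t^u$ are at most $(K+1)/\tau^2$. The elementary inequality
$$a\log a-a+1\le(2+\log\max\{a,1\})(\sqrt a-1)^2$$
then gives $\mathrm{KL}(P_t\|P_t^u)\lesssim\Lambda H^2(P_t,P_t^u)$. Summing over $t$ proves the lemma. ∎

### A.2. Proof of Lemma 2

In each block, $\pi_{b,i}\le3$ and $\sum_i\pi_{b,i}\le4m+m\epsilon/\eta\le5m\epsilon/\eta$. Within a block experiment, the sets $L_b$ are disjoint. Its entries are thus at most $3\Delta/\eta$, its column sums at most $5\Delta/\eta$, and its row sums at most $6\Delta/\eta$. This verifies the requirements. They are immediate for the other experiments.

We have $\delta\ge\Gamma\ge T^{-1/2}$, and maximality of $\eta$ gives $2\eta\log_2(1/\eta)>\delta/2000$. It follows that $\log_2(2/\eta)\lesssim\Lambda$ and $\delta/\eta\lesssim\Lambda$. So there are $O(\Lambda^2)$ experiments per threshold, and $\mu\delta\lesssim\Lambda\Delta$.

Isolated transpositions are disjoint, so
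$$\mu\,\mathbb E_{\mathcal E}[\lambda-\hat W]\le\mu\delta+\sum_{i,l}\mu_{il}\,|\hat\theta_l-\hat\theta_i|\,|\hat w_l-\hat w_i|.$$
The last sum is zero for the plain experiment. For a shuffle experiment, it is at most $(\Delta/n)\sum_{i,l}(\hat W_{ii}+\hat W_{ll})\le2\Delta$.

In a block experiment, the product of the two differences is at most $4\epsilon\hat W_{kk}$, where $k=\min(i,l)\in L_b$. Split the intensities into two parts.

- When $\epsilon<1$, consider the term $\beta^{-1}\mathbf 1\{i\in U_b\}$. Since $\hat W_{kk}\le e^2\hat\theta_1\hat w_i$, its total contribution is at most $8e^2\Delta$ by (6).
- The remaining intensities are each at most 3 and sum to at most $5m$. Since $\hat W_{kk}\le\hat W_{ll}+\hat W_{ii}\mathbf 1\{i\in L_b\}$, they contribute at most $32\Delta\sum_b\sum_{l\in L_b}\hat W_{ll}\le32\Delta$.

The total at one threshold is therefore $O(\Lambda^3\Delta)$, which defines $C_0$.

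By (1), the experiments at threshold $\hat\lambda+2^q\Gamma$ have total probability at most $2^{-q}$. Also by (1), they contribute at most $\Gamma$ to $\mathbb E[\hat\lambda-\hat R(\sigma)]$. There are at most $\Lambda$ thresholds. ∎

### A.3. Proof of Lemma 3

(i) Let $a_i$ and $\hat a_i$ be the displayed attractions, and put $\gamma=\sqrt{D/\hat D}$. Then
$$DH^2=(1-\gamma)^2+\sum_i\big(\sqrt{a_i}-\gamma\sqrt{\hat a_i}\big)^2.$$
Since $0<r_i-\lambda\le1$ and $\hat W(\sigma)\le1$,
$$\sum_i(r_i-\lambda)\big(\sqrt{a_i}-\sqrt{\hat a_i}\big)^2\le2\sum_i\big(\sqrt{a_i}-\gamma\sqrt{\hat a_i}\big)^2+2(1-\gamma)^2\hat W(\sigma)\le2DH^2.$$

(ii) Adding a mark creates at most one transposition or cancels at most two. A transposition changes each of $D$ and $\hat D$ by at most one, and both are at least one. Thus one mark changes $\chi$ by a factor of at most 9.

Let $\mathcal N$ be the set of cells having $i$ or $l$ as a coordinate. Their marking probabilities sum to at most 2. Let $X$ count the marks in $\mathcal N$, and let $\chi^\circ$ be the value of $\chi$ after deleting them. Then $\chi^\circ$ is independent of the marks in $\mathcal N$, and $9^{-X}\chi^\circ\le\chi\le9^X\chi^\circ$. Because $\mathbb E9^X\le e^{16}$ and $\mathbb E9^{-X}\ge9^{-2}$, we have $\bar\chi_{\mathcal E}\asymp\mathbb E\chi^\circ$.

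The cell $(i,l)$ is an isolated mark exactly when it is the only mark in $\mathcal N$. This event has probability between $e^{-4}\mu_{il}/\mu$ and $\mu_{il}/\mu$, and on it $\chi\asymp\chi^\circ$. The claim follows by independence.

(iii) Isolated marks are distinct cells of $\sigma_\omega$. Multiply (i) by $\mu\chi$, take expectations, and apply (ii) to obtain the first claim. The no-purchase term of $H^2$ gives $I_{\mathcal E}\ge\mu\,\mathbb E_{\mathcal E}(\sqrt\chi-1)^2$. If $\bar\chi_{\mathcal E}<1/4$, then $\mathbb E_{\mathcal E}\sqrt\chi<1/2$, so $I_{\mathcal E}\ge\mu/4\ge\Delta$. ∎

### A.4. Proof of Proposition 1

Condition on the past, the experiment, and the marks. Since $\hat W(\sigma)\le1$, we have $|Z^f|\le\alpha:=\epsilon/32$. For $0\le u\le\alpha$ we have $e^u-1\le e^\alpha u$, and for $-\alpha\le u\le0$ we have $e^u-1\le e^{-\alpha}u$. Taking the expectation over the customer's choice gives
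$$\mathbb E\big[e^{Z^f}-1\big]\le\frac{e^\alpha\epsilon}{40D}\sum_{\text{isolated}}s^f_{il}\big(W_{il}-e^{\epsilon/16}\hat W_{il}\big)\le\frac1{2D}\sum_{\text{isolated}}s^f_{il}h_{il}.\tag{8}$$
The second step uses $\epsilon(W_{il}-e^{\epsilon/16}\hat W_{il})\le17h_{il}$, which follows from (5).

Average (8) over $f\sim\nu$. By (4) and Lemma 3(i), the conditional mean of $\sum_f\nu(f)e^{Z^f}$ is at most $1+H^2(\sigma)/\beta$. Taking logarithms and telescoping,
$$\mathbb E\log\Big(\frac1{|\mathcal F|}\sum_f\exp\sum_tZ_t^f\Big)\le\frac{\mathrm{Est}}\beta.$$
Keeping only the term $f=f^*$ proves the claim. ∎

### A.5. Proof of Proposition 2

For an experiment of precision $\epsilon$, put $Y_{\mathcal E}=\epsilon^2\sum_{i,l}\mu_{il}s_{il}W_{il}$. Summing over the experiments at all thresholds, define
$$\Psi=I_t+\beta\sum_{\mathcal E}\bar\chi_{\mathcal E}Y_{\mathcal E}\ \ge0.$$
It suffices to prove
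$$\Psi\le C\beta\,\mathbb E_tZ^{f^*}+C'I_t\qquad\text{and}\qquad R^*-\hat\lambda\le2\Gamma+C''\Psi/\Delta.\tag{9}$$

**Step 1: Comparing two products in one position.** Let $X_{il}=\epsilon(W_{il}-e^{\epsilon/8}\hat W_{il})$. Suppose that $\hat w_i\le\hat w_j$ and $z_i\ge e^{\epsilon/2}z_j$. By (5), $\hat W_{jl}\le e^{\epsilon/4}W_{jl}+5h_{jl}/\epsilon$. Multiplying by $\hat w_i/\hat w_j\le1$ gives $\hat W_{il}\le e^{-\epsilon/4}W_{il}+5h_{jl}/\epsilon$. Hence
$$X_{il}\ge\frac{\epsilon^2}9W_{il}-6h_{jl}.\tag{10}$$

**Step 2: The expected payoff.** By (2) and (3), experiment $\mathcal E$ contributes
$$\frac1{40}\sum_{i,l}\mu\,\mathbb E_{\mathcal E}\big[\chi\mathbf 1\{(i,l)\text{ is an isolated mark}\}\big]\,s_{il}X_{il}\tag{11}$$
to $\mathbb E_tZ^{f^*}$.

In a block experiment, apply (10) to each staked product and its partner $j$. Since $j\in A_b$,
$$\mu_{il}s_{il}=\frac\Delta{\beta\epsilon m}\le\frac{\mu_{jl}}\beta .$$
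Partners within a block are distinct, and the sets $L_b$ are disjoint. So the error terms $\mu_{il}s_{il}h_{jl}$ sum to at most $Q_{\mathcal E}/\beta$.

In a shuffle experiment, apply (10) with each index $a$ counted by $s_i$ in place of $j$. This is allowed because $a\le\beta m<i$. We obtain
$$s_iX_{il}\ge\frac{s_i}9W_{il}-\frac6{\beta m}\sum_{a\le\beta m}h_{al}.$$
Fewer than $2m$ products carry stakes, and all exposures are equal. The subtracted terms, weighted by exposure, thus sum to at most $12Q_{\mathcal E}/\beta$.

Use the lower bound in Lemma 3(ii) on the positive terms and the upper bound on the subtracted terms. In both cases, (11) is at least $c\bar\chi_{\mathcal E}Y_{\mathcal E}-C\bar\chi_{\mathcal E}Q_{\mathcal E}/\beta$. Lemma 3(iii) and summation over $\mathcal E$ give the first inequality in (9).

**Step 3: Reduction to a sorting loss.** The second inequality in (9) is immediate if $R^*<\hat\lambda+2\Gamma$. It is also immediate if some $\bar\chi_{\mathcal E}<1/4$, because then $\Psi\ge\Delta$. Assume that neither occurs. Then Lemma 3(iii) gives
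$$\sum_{\mathcal E}(\beta Y_{\mathcal E}+Q_{\mathcal E})\lesssim\Psi.\tag{12}$$

Take the largest $q$ with $\lambda=\hat\lambda+2^q\Gamma\le R^*$. The policy uses this threshold, because $R^*<\max_ir_i$. Moreover, $R^*-\hat\lambda\le2(\lambda-\hat\lambda)\le2\delta$. It remains to show that $\delta\lesssim\Psi/\Delta$.

For an optimal display,
$$\sum_{i\in S}\theta_{\sigma(i)}v_i(r_i-\lambda)=\lambda+D(\sigma)(R^*-\lambda)\ge\lambda.$$
Dropping the nonpositive terms and sorting shows that $V:=\max_\sigma W(\sigma)\ge\lambda$. Summation by parts gives
$$V-W(\mathrm{id})=\sum_k(\theta_k-\theta_{k+1})\sum_{(j,i)\text{ at cut }k}(w_i-w_j).$$

Every pair has $w_i-w_j\le\min(1,\xi)\,w_i$ and $i\in T_k$. So the discarded pairs contribute at most $\eta V$.

Every other pair is considered by exactly one block at its cut. All cuts considered by $b$ satisfy $k\ge\max L_b$, so their weights $\theta_k-\theta_{k+1}$ sum to at most $m^{-1}\sum_{l\in L_b}\theta_l$. The claim $M_b=M_b^{f^*}$ maximizes the relevant sum over these cuts, and each of its pairs has $w_i-w_j\le2\epsilon w_i$. Therefore
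$$(1-\eta)V\le W(\mathrm{id})+\Sigma,\qquad\text{where}\quad\Sigma=\sum_b\sum_{(j,i)\in M_b}\frac{2\epsilon}m\sum_{l\in L_b}W_{il}.$$
By (5), $W(\mathrm{id})\le(1+\eta)\hat W(\mathrm{id})+2Q_{\rm plain}/\Delta$. Using $V\ge\lambda$, we conclude that
$$\delta\le2\eta+2Q_{\rm plain}/\Delta+\Sigma.\tag{13}$$

**Step 4: Bounding $\Sigma$.** We split its pairs into three cases.

*Case 1: $\pi_{b,i}\ge1/\beta$.* Here $\epsilon^2\mu_{il}s_{il}=\Delta\epsilon/(\beta m)$ in the block experiment. These pairs contribute at most $(2\beta/\Delta)\sum_{\mathcal E}Y_{\mathcal E}$.

*Case 2: $\pi_{b,i}<1/\beta$ and $\epsilon<1$.* Since $i\in B^+$, we must have $U_b=\emptyset$, which means $m<\eta|B^+|/(\beta\epsilon)$. Also, $\xi<1$ gives
$$W_{il}\le eW_{jl}\le2e(\hat W_{jl}+h_{jl}).$$
Because $\mu_{jl}\ge\Delta/(\epsilon m)$, the terms in $h_{jl}$ contribute $O(\sum_{\mathcal E}Q_{\mathcal E}/\Delta)$.

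The terms in $\hat W_{jl}$ contribute at most $8e\,\epsilon m\,\hat\theta_1\max_{a\in B}\hat w_a$ for one block. Summing over the powers of two $m<\eta|B^+|/(\beta\epsilon)$ gives at most
$$16e^3\,\frac\eta\beta\,\hat\theta_1\sum_{a\in B^+}\hat w_a.$$
By (6), the sum over the bins of one precision is at most $32e^3\eta\le650\eta$. The sum over all precisions is at most $650\eta\log_2(2/\eta)$.

*Case 3: $\pi_{b,i}<1/\beta$ and $\epsilon=1$.* Here $i>\beta m$. Split $W_{il}=s_iW_{il}+(1-s_i)W_{il}$, where $s_i$ is the stake in the shuffle experiment of $b$. By (6),
$$s_iW_{il}\le s_i\theta_1w_i\le\frac\beta n\sum_{l'\le n}s_iW_{il'}.$$
So the first parts contribute at most $(2\beta/\Delta)Y_{\mathcal E}$, where $\mathcal E$ is that shuffle experiment.

A fraction $1-s_i$ of the indices $a\le\beta m$ satisfy $z_a>z_i/\sqrt e\ge\sqrt e\,z_j$. For each of them, $\hat w_i\le\min(\hat w_a,\hat w_j)$ gives
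$$h_{al}+h_{jl}\ge\tfrac12\hat w_i\theta_l\big(\sqrt{z_a}-\sqrt{z_j}\big)^2\ge c\,\hat w_i\theta_lz_i=c\,W_{il}.$$
Hence $(1-s_i)W_{il}\lesssim h_{jl}+(\beta m)^{-1}\sum_{a\le\beta m}h_{al}$. Summing over the fewer than $2m$ pairs, the second parts contribute at most
$$\frac Cm\sum_{l\in L_b}\Big(\sum_{j\in A_b}h_{jl}+\frac1\beta\sum_{a\le\beta m}h_{al}\Big)\le\frac{CQ_{\mathcal E}}\Delta,$$
where $\mathcal E$ is now the block experiment $(1,m)$.

**Step 5: Conclusion.** Combining the three cases with (12) and (13),
$$\delta\le652\,\eta\log_2(2/\eta)+C\Psi/\Delta\le\delta/2+C\Psi/\Delta.$$
Thus $\delta\lesssim\Psi/\Delta$, which proves (9). ∎

### A.6. Proof of Theorem 1

Decompose the regret of one period as
$$R^*-R(\sigma)=(R^*-\hat\lambda)+\big(\hat\lambda-\hat R(\sigma)\big)+\big(\hat R(\sigma)-R(\sigma)\big).$$
The last term is at most the total variation distance between the two choice distributions, and hence at most $H(\sigma)$. Its conditional mean is at most $\sqrt{I_t}\le\Delta+I_t/\Delta$. Lemma 2 bounds the middle term, and Proposition 2 bounds the first. Summing over $t$ and applying Proposition 1,
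$$\mathrm{Reg}(T)\lesssim\Lambda^4\Delta T+\frac{\beta\log|\mathcal F|+\mathrm{Est}}\Delta.$$
The stated $\Delta$ gives the first bound, and Lemma 1 gives the second. ∎

### A.7. Proof of Theorem 2

Let $\theta^\circ_k=\max(\underline\theta_k,1/K)$ and $\kappa^\circ=\sum_k\theta^\circ_k\in[1,2\kappa]$. Take $x_t=t$. We give one construction for each term and use whichever yields the larger bound.

Both constructions use $J\le T$ segments of length $\tau=\lfloor T/J\rfloor$, with fixed parameters in any remaining periods. The unknown parameter is drawn independently for each segment. Earlier observations are independent of the current parameter, so they act only as internal randomization. A lower bound on the Bayes regret of one segment can therefore be multiplied by $J$.

**Unknown preferences.** The construction is related to apple tasting (Helmbold et al. 2000). Let $\theta_t=\theta^\circ$ and $r_i=1$ for all $i$. There are $K$ products with preference $1/(4\kappa^\circ)$ and $N-K$ *candidates* with preference $1/(8\kappa^\circ)$. Let $L=\lceil\sqrt{\tau/\beta}\rceil$.

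With probability $1/2$, these preferences hold throughout the segment, and we call this scenario 0. Otherwise, draw a residue $u$ modulo $L$ and a candidate $i$ uniformly. In the periods congruent to $u$, the preference of $i$ is raised to 1. There are at least $p=\lfloor\tau/L\rfloor\ge1$ such periods.

Let $X_{u,i}$ be the sum of the position effects that $i$ receives in those periods. Let $a$ be the average of $\mathbb E_0X_{u,i}$ over $(u,i)$.

In scenario 0, giving total position effect $X$ to candidates leaves total attraction at most $1/4-X/(8\kappa^\circ)$. The optimum is $1/4$, so the period's regret is at least $X/(13\kappa^\circ)$. If $a\ge1/100$, the regret in scenario 0 is therefore at least
$$\frac{aL(N-K)}{13\kappa^\circ}\ge cL\beta.$$

Suppose instead that $a<1/100$. By (7) and the chain rule, $\mathrm{KL}(\mathbb P_0\|\mathbb P_{u,i})\le\mathbb E_0X_{u,i}$. The inequalities of Markov, Pinsker, and Jensen show that the average of $\mathbb P_{u,i}(X_{u,i}\ge p/10)$ is at most $10a+\sqrt{a/2}<1/2$.

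When the preference of $i$ is raised, the optimal revenue is at least $1/2$. The policy earns at most $1/5$ plus the position effect given to $i$. So on the event $X_{u,i}<p/10$, its regret is at least $p/5$.

The Bayes regret of one segment is thus at least $c\min(L\beta,p)\ge c'\min(\tau,\sqrt{\beta\tau})$. There are at most $2NT$ scenarios per segment. Taking $J=\min\{T,\lfloor\log M_1/\log(2NT)\rfloor\}$ gives the first term.

**Unknown position effects.** Let $K$ products of type A have $(r,v)=(1,1/(2\kappa^\circ))$, and let $K$ products of type B have $(r,v)=(3/5,1/\kappa^\circ)$. Any others have $(r,v)=(0,1/\kappa^\circ)$. In each segment, $\theta_t=\gamma\theta^\circ$, where $\gamma=\frac12\pm\varepsilon$ with equal probabilities and $\varepsilon=1/(4\sqrt\tau)$.

Call A the correct type under the plus sign and B the correct type under the minus sign. Filling the page with the correct type earns $\lambda=\gamma/(2+\gamma)$ in the first case and $\lambda=3\gamma/(5+5\gamma)$ in the second.

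Put $w_A=(1-\lambda)/2$ and $w_B=3/5-\lambda$. Both are positive, and $w_A-w_B=(\lambda-\frac15)/2$. Direct substitution shows that the correct type has the larger score, by at least $\varepsilon/10$, and that $\lambda=\gamma\max(w_A,w_B)$.

Suppose a display gives a fraction $\alpha$ of the total position effect to the correct type. Then
$$D(\sigma)\big(\lambda-R(\sigma)\big)=\lambda-\sum_{i\in S}\theta_{\sigma(i)}v_i(r_i-\lambda)\ge\gamma(1-\alpha)\varepsilon/10.$$
Since $D\le2$ and $\gamma\ge1/4$, its regret is at least $(1-\alpha)\varepsilon/80$.

The two signs give the same choice distribution conditional on a purchase, and their purchase log odds differ by at most $8\varepsilon$. The divergence per period is therefore at most $8\varepsilon^2$. By Pinsker's inequality, the two laws of the segment are within total variation distance $1/2$. The fractions given to A and B sum to at most one, so the prior mean of $1-\alpha$ is at least $1/4$ in every period.

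The Bayes regret of one segment is at least $c\sqrt\tau$. Taking $J=\min\{T,\lfloor\log_2M_2\rfloor\}$ gives the second term. ∎

### A.8. Proofs of Theorem 3 and Corollary 1

For Theorem 3, define the claims, stakes, and payoff $Z$ of the true vector $v_t$ for the analysis only. Lemmas 2 and 3 and Proposition 2 remain valid with $\nu_{b,i}=0$. Their proofs require only that these numbers lie in $[0,1]$, vanish outside $B^+$, and sum to at most $2m$.

Since all stakes are at most one, (8) and Lemma 3(i) give $\mathbb E_tZ\le\mathbb E_t[e^Z-1]\le I_t$. The argument of Section A.6 then yields $\mathrm{Reg}(T)\lesssim\Lambda^4\Delta T+\beta\,\mathrm{Est}/\Delta$, as required.

The static optimum is computable in polynomial time (Abeliuk et al. 2016). There are $O(\Lambda^3)$ experiments. The probability that a mark is isolated is an explicit product, so each $\mu\,\mathbb E_{\mathcal E}\hat D$ is also computable in polynomial time. After selecting an experiment, draw marks from $p_{\mathcal E}$ and accept them with probability $\hat D/(K+1)$. This produces (2) after at most $K+1$ trials in expectation. ∎

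For Corollary 1, include $t$ in the context. Take nets of radius $1/(KT^2)$ inside the parameter set and inside the set of admissible vectors, the latter in the maximum norm. Enumerating the change times gives classes with
$$\log|\mathcal F|\lesssim d\log\big((2+\rho)KT\big),\qquad\log|\mathcal G|\lesssim JK\Lambda.$$
Some model in these classes approximates every attraction within $2/(KT^2)$. Its choice distributions and expected revenues are then within $O(T^{-2})$ of the true ones. The laws of the whole interaction are within $O(1/T)$ in total variation, so the two regrets differ by $O(1)$. Theorem 1 completes the proof. ∎
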